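# The Fano Curve of Gaussian Level Crossings: Universal Shape and Exact Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fano factor of upcrossings of a stationary Gaussian process as a function of the threshold. We assume that the crossing counts have finite variance and that the covariance and its first two derivatives are integrable. We show that the pair density of upcrossings is the Laplace transform, in the squared threshold, of an explicit positive measure. This has two consequences.

First, all Fano curves have the same shape. For every observation window, as the threshold rises from the mean, the curve falls, rises and falls again, where any phase may be absent. The sub-Poissonian thresholds form an interval. A recently reported transition from sub-Poissonian to super-Poissonian statistics and back is therefore impossible, while the opposite reentrance does occur.

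Second, the long-time Fano curve can be inverted. Together with the mean rates, it determines every scale mixture of squared-exponential kernels, by explicit formulae, among all covariances in our class that are $C^3$ away from the origin. For the stochastic damped harmonic oscillator, this uniqueness holds if and only if the damping ratio is at least one.

---

Threshold crossings of a Gaussian signal are a standard model for neuronal spikes and for overloads of a structure. The Kac–Rice formula gives their mean rate, which depends on the covariance through only two numbers. The Fano factor, the variance of the count divided by its mean, depends on the covariance at all lags.

Rawat, Morone, Heeger and Martiniani [1] recently expressed the Fano factor at an arbitrary level as a single integral and evaluated it for several models. Their work raises two questions. They report reentrant transitions between sub-Poissonian and super-Poissonian statistics as the level varies: *which sequences of transitions are possible?* They also propose the Fano factor as a tool for model selection: *does it determine the covariance?* We answer the first question. For the second we give a uniqueness theorem and a non-uniqueness theorem, which together settle the models plotted in [1].

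Earlier results on the crossing variance mostly concern a fixed level or the limit of high levels. Finiteness was characterized by Geman and by Kratz and León [3], and growth in time at the mean level was studied in [4], [5]. High-level asymptotics go back to Piterbarg [6] and to Azaïs, Bardet and Wschebor [7]; see also Taylor, Takemura and Adler [8]. On the inverse side, the covariance is known to be recoverable from the correlation of the clipped signal at all lags [9], and, in discrete time, from the crossing rates of a family of filtered signals [10]. Here the data are only the long-time mean and variance of the counts of the unfiltered signal. We know of no earlier theorem on the global shape of the Fano curve or on its inversion.

Section I sets up the problem and Section II states the results. Section III applies them to the three models of [1]. Complete proofs are in the appendices.

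## I. Description of the Problem

Let $X_t$ be a zero-mean stationary Gaussian process with covariance $r\in C^2(\mathbb R)$. As in [1], write $p=r'$ and $q=-r''$. We rescale amplitude and time so that $r(0)=q(0)=1$. The mean crossing rates at two distinct nonnegative levels determine both scale factors.

**Standing assumptions.** Every covariance in this paper satisfies

$$\int_0^1\frac{1-q(t)}{t}\,dt<\infty,\qquad \int_0^\infty\big(|r|+|p|+|q|\big)\,dt<\infty. \tag{1}$$

The first condition is equivalent to finiteness of the crossing variance [3]. The second is weaker than the decay condition in [1]. It implies that $r,p,q\to0$ at infinity and that the spectrum has a density. Hence $(X_0,X_t,\dot X_0,\dot X_t)$ is nondegenerate for $t>0$. We denote the fourth spectral moment by $\lambda_4\in(1,\infty]$.

### A. Mean and Variance of the Counting Process

Let $N_u^\uparrow(T)$ count the upcrossings of level $u$ in $[0,T]$, and put $s=u^2$. The mean rate is $\lambda=e^{-s/2}/2\pi$. The normalized pair density is

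$$g_t(s)=\lambda^{-2}\,f_{X_0,X_t}(u,u)\;\mathbb E\big[(\dot X_0)_+(\dot X_t)_+\mid X_0=X_t=u\big].$$

Rice's formula for the second factorial moment ([2, Sec. 10.6], [1, Eq. (9)]) says that $\mathrm F_T^\uparrow=\operatorname{Var}[N_u^\uparrow(T)]/\mathbb E[N_u^\uparrow(T)]$ is given by

$$\mathrm F^\uparrow_T(u)=1+\frac{e^{-s/2}}{\pi}D_T(s),\qquad D_T(s)=\int_0^T\Big(1-\frac tT\Big)\big(g_t(s)-1\big)\,dt. \tag{2}$$

This also holds in the limit $T=\infty$ (Lemma A.2), where we drop the subscript. We call $u\mapsto\mathrm F^\uparrow(u)$, $u\ge0$, the *Fano curve*.

The total number of crossings differs from $2N_u^\uparrow(T)$ by at most one. Its long-time Fano factor is therefore $\mathrm F=2\mathrm F^\uparrow$.

### B. Two Effective Correlations

For $t>0$ and $-1<k<r(t)$, define

$$k_-(t)=r-\frac{p^2}{1-q},\qquad k_+(t)=1-\frac{2(1-r)^2}{2(1-r)-p^2}, \tag{3}$$

$$\Omega(t,k)=\frac{2}{r-k}-\frac{p^2}{(r-k)^2},\qquad W(t,k)=(1-k)\,\Omega(t,k)-2. \tag{4}$$

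We also set

$$y(k)=\frac{k}{1+k},\qquad k_*=1-\frac2{\lambda_4},\qquad \Delta=1-(r'')^2+r'r''',$$

the last when $r$ is $C^3$ on $(0,\infty)$. Critical points and critical values always refer to lags $t>0$.

We call $r$ a *scale mixture* if

$$r(t)=\int_{(0,\infty)} e^{-\xi t^2/2}\,\Pi(d\xi) \tag{5}$$

for a probability measure $\Pi$. Our normalization gives $\int\xi\,\Pi(d\xi)=1$.

## II. Main Results

### A. A Positive Laplace Representation

**Theorem II.1.** *For each $t>0$ there is a finite positive measure $\mu_t$, with support $[k_-(t),k_+(t)]\subset(-1,1)$, such that*

$$g_t(s)=\int e^{s\,y(k)}\,\mu_t(dk). \tag{6}$$

*If $p(t)=0$, then $\mu_t$ is a point mass at $r(t)$. Otherwise*

$$\mu_t(dk)=\frac{\big|\partial_t\sqrt{W(t,k)}\big|}{(1-k)\sqrt{1+k}}\;\mathbf 1\{k_-(t)<k<k_+(t)\}\,dk. \tag{7}$$

*Proof sketch.* We rotate the velocities as in [1]. We then use Craig's formula [11] to write the remaining expectation as a mixture of Gaussian functions of $u$. See Appendix A.

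The positivity of $\mu_t$ controls the shape of the Fano curve. The exact time derivative in (7) makes the inversion possible.

### B. The Shape of the Fano Curve

**Theorem II.2** (see Appendix B for proof). *Assume (1) and let $0<T\le\infty$. There are $0\le u_1\le u_2\le\infty$ such that $\mathrm F_T^\uparrow$ is strictly decreasing on $(0,u_1)$, strictly increasing on $(u_1,u_2)$, and strictly decreasing on $(u_2,\infty)$. Moreover $\mathrm F^\uparrow_T(u)\to1$ as $u\to\infty$.*

*Consequently, for every $\ell\le1$, the set $\{u\ge0:\mathrm F_T^\uparrow(u)<\ell\}$ is an interval, possibly empty.*

Taking $\ell=1$ shows that upcrossings which have ceased to be sub-Poissonian never become so again at a higher level. Taking $\ell=1/2$ and $T=\infty$ gives the same conclusion for total crossings.

**Theorem II.3** (see Appendix B for proof). *Assume (1).*

*(a) If $\lambda_4\le2$ and $r\le0$ at every critical point, then $\mathrm F^\uparrow(u)<1$ for all large $u$. In every other case $\mathrm F^\uparrow(u)>1$ for all large $u$.*

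*(b) If $r$ is a scale mixture and $0<T\le\infty$, there is a $u_c\in[0,\infty)$ such that $\mathrm F_T^\uparrow<1$ on $[0,u_c)$ and $\mathrm F_T^\uparrow>1$ on $(u_c,\infty)$.*

*(c) There is a real-analytic covariance whose Fano curve is first super-Poissonian, then sub-Poissonian, then super-Poissonian again.*

By (c), all three phases in Theorem II.2 can be present.

### C. Recovering the Covariance

Put $\nu=\int_0^\infty\mu_t\,dt$. By Lemma A.2,

$$\pi\,\frac{d^2}{ds^2}\Big[e^{s/2}\big(\mathrm F^\uparrow(\sqrt s)-1\big)\Big]=\int y(k)^2e^{s\,y(k)}\,\nu(dk),\qquad s>0. \tag{8}$$

Laplace inversion therefore recovers $\nu$ on $\{k\ne0\}$ from the Fano curve. Where $\nu$ has a density, define $M$, $\Lambda$ and $\Gamma$ by

$$\nu(dk)=\frac{M(k)\,dk}{(1-k)\sqrt{1+k}},\qquad \Lambda=\frac{2+M^2}{1-k},\qquad \Gamma=\sqrt{\Lambda^2-2\Lambda'}. \tag{9}$$

**Theorem II.4** (see Appendix C for proof). *Let $r$ and $\tilde r$ be normalized covariances that satisfy (1) and are $C^3$ on $(0,\infty)$. Suppose their Fano curves agree on a set with an accumulation point in $(0,\infty)$. Let $0\le c<k_*$, and suppose that the function $k_-$ of $r$ has no critical value in $(c,1)$.*

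*Then $\tilde r=r$ on $\{t>0:k_-(t)>c\}$, which is an interval with left endpoint $0$. On this interval $r$ is given parametrically, for $c<k<k_*$, by*

$$r=k+\frac{2}{\Lambda+\Gamma},\qquad |p|=\frac{2\sqrt\Gamma}{\Lambda+\Gamma},\qquad t=\int_k^{k_*}\frac{dr}{|p|}. \tag{10}$$

**Corollary II.5** (see Appendix C for proof). *If $r$ is $C^3$ on $(0,\infty)$ and $k_-'<0$ there, then no other normalized covariance that satisfies (1) and is $C^3$ on $(0,\infty)$ has the same Fano curve. This applies to every scale mixture.*

The competitor $\tilde r$ is not assumed to be monotone, positive or parametric.

When $k_-$ takes a value twice, uniqueness can fail. Where $\Delta\neq0$, put

$$\Theta(t)=\frac{\sqrt{(1-k_-)(1-q^2)-2p^2}}{\Delta}.$$

**Theorem II.6** (see Appendix D for proof). *Let $r$ satisfy (1), be $C^\infty$ on $(0,\infty)$, and have spectral density at least $c_0(1+\omega^2)^{-n_0}$ for some $c_0,n_0>0$. Suppose that two lags $0<t_1<t_2$ satisfy*

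$$k_-(t_1)=k_-(t_2),\qquad k_-'(t_1)\,k_-'(t_2)\ne0,\qquad \Theta(t_1)\ne\Theta(t_2).$$

*Then, for every $n$, $r$ belongs to an $n$-parameter family of distinct covariances that have the same mean rate and the same long-time Fano factor at every level. They differ from $r$ by smooth functions with compact support in $\mathbb R\setminus\{0\}$.*

## III. Applications

### A. Stochastic Damped Harmonic Oscillator

In normalized units, the oscillator with damping ratio $\zeta>0$ satisfies $r''+2\zeta r'+r=0$ for $t>0$. Its spectral density is proportional to $[(1-\omega^2)^2+4\zeta^2\omega^2]^{-1}$, and (1) holds.

**Corollary III.1.** *Among normalized covariances that satisfy (1) and are $C^3$ on $(0,\infty)$, the oscillator is determined by its Fano curve if and only if $\zeta\ge1$.*

*Proof.* For $\zeta\ge1$ put $\tau_{1,2}=\zeta\pm\sqrt{\zeta^2-1}$. The spectral density is proportional to

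$$\frac1{(1+\tau_1^2\omega^2)(1+\tau_2^2\omega^2)}=\mathbb E\,e^{-\omega^2(\tau_1^2E_1+\tau_2^2E_2)}, \tag{11}$$

where $E_1,E_2$ are independent standard exponential variables. Fourier inversion shows that $r$ is a scale mixture, so Corollary II.5 applies.

Now let $\zeta<1$. The differential equation gives $q=2\zeta p+r$ and $\Delta=1-p^2-qr$. At the critical points of $r$ we have $k_-=r$, and these values alternate in sign. Hence $k_-$ has zeros $t_j\to\infty$ with $p(t_j)\ne0$. At these zeros $r=p^2/(1-q)=O(p^2)$, so

$$\Delta=1-p^2+O(|p|^3),\qquad \Theta=1-2\zeta^2p^2+O(|p|^3).$$

For large $j$ we thus have $\Theta(t_j)\ne1$, and $k_-'(t_j)\ne0$ by (A.5). Since $\Theta(t_j)\to1$, two of these values differ. Theorem II.6 applies. ∎

The underdamped oscillator is still determined at short lags. Indeed $k_*=1$ and $\Delta=2\zeta t+O(t^2)$, so Theorem II.4 applies with $c$ close to $1$. In particular it is determined among covariances that are real-analytic on $(0,\infty)$.

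Since $\lambda_4=\infty$, Theorem II.3(a) also shows that the oscillator is super-Poissonian at high levels for every $\zeta>0$.

### B. Mean-Reverting Process with Ornstein–Uhlenbeck Noise

This model has a spectral density of the form (11), so its covariance is a scale mixture. It is determined by its Fano curve in the sense of Corollary II.5. By Theorem II.3(b), it has at most one transition, from sub-Poissonian to super-Poissonian, for every ratio of the two timescales.

Section III-B of [1] reports, on numerical evidence, a return to sub-Poissonian statistics at higher thresholds. Theorem II.2 excludes this for every covariance satisfying (1). The exact formulae of [1] are unaffected.

### C. Rational Quadratic Correlation Function

The kernel $(1+t^2/2\alpha)^{-\alpha}$ has the form (5) with $\Pi$ a gamma law, and it satisfies (1) for $\alpha>1/2$. Theorem II.3(b) and Corollary II.5 apply to it and to its squared-exponential limit. Thus the curves that stay below $1$ in the range plotted in [1, Fig. 6] cross $1$ exactly once and remain above it afterwards.

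## IV. Discussion

Theorem II.2 is a consequence of Gaussianity that requires no fitted covariance. If the Fano factor is below one at two thresholds above the mean, it must be below one at every threshold between them, for any fixed observation window.

The inverse results show what the Fano curve records. Contributions from lags that share a value of $k_-$ are added together. When $k_-'<0$ nothing is lost, whereas otherwise one part of the covariance can, under the hypotheses of Theorem II.6, be traded against another.

Two matters remain open. Theorems II.4 and II.6 do not cover all covariances, for example those for which $\Theta$ is a function of a non-monotone $k_-$. Also, (10) assumes exact data, and we make no claim about its stability under noise.

## Appendix A. The Laplace Representation

### A. Proof of Theorem II.1

Put $A=(\dot X_0+\dot X_t)/2$ and $B=(\dot X_t-\dot X_0)/2$. The pairs $(A,X_0-X_t)$ and $(B,X_0+X_t)$ are independent. Given $X_0=X_t=u$, the variables $A$ and $B$ are therefore independent Gaussians. Their means are $0$ and $m=pu/(1+r)$, and their variances are

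$$a=\frac12\Big(1+q-\frac{p^2}{1-r}\Big)>0,\qquad b=\frac12\Big(1-q-\frac{p^2}{1+r}\Big)>0.$$

Let $w=a+b=1-p^2/(1-r^2)$. Both velocities are positive exactly when $A>|B|$, and their product is $A^2-B^2$. Since $A$ is symmetric,

$$g_t(s)=\frac{\pi\,e^{s\,y(r)}}{\sqrt{1-r^2}}\;\mathbb E(A^2-B^2)_+. \tag{A.1}$$

Craig's formula states that $\mathbb P(A^2>x)=\frac2\pi\int_0^{\pi/2}e^{-x/(2a\sin^2\eta)}\,d\eta$ for $x\ge0$. Integrate it over $x>B^2$, and use

$$\mathbb E\,e^{-B^2/2d}=\sqrt{\frac{d}{d+b}}\;e^{-m^2/2(d+b)}\qquad(d>0).$$

With $v=b+a\sin^2\eta$ and $Y(v)=y(r)-\dfrac{p^2}{2(1+r)^2v}$, this gives

$$g_t(s)=\frac4{\sqrt{1-r^2}}\int_0^{\pi/2}\frac{(v-b)^{3/2}}{\sqrt v}\,e^{sY(v)}\,d\eta=\frac2{\sqrt{1-r^2}}\int_b^w\frac{v-b}{\sqrt{v(w-v)}}\,e^{sY(v)}\,dv. \tag{A.2}$$

If $p=0$, then $Y\equiv y(r)$ and we are done. Otherwise define $k\in(-1,r)$ by $y(k)=Y(v)$, that is,

$$v=\frac{p^2(1+k)}{2(1+r)(r-k)}=\frac{p^2}{2(r-k)}-\frac{p^2}{2(1+r)}.$$

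Then

$$v-b=\frac{(1-q)(k-k_-)}{2(r-k)},\qquad w-v=\frac{(r-k)\,W}{2(1-r)},\qquad \frac{dv}{dk}=\frac{p^2}{2(r-k)^2}.$$

Direct calculation from (3) and (4) gives

$$W=\frac{\big(2(1-r)-p^2\big)(k_+-k)}{(r-k)^2},\qquad \partial_t\Omega=\frac{2p\,(1-q)(k-k_-)}{(r-k)^3}. \tag{A.3}$$

Here $2(1-r)-p^2>0$, because $w>0$. So $b<v<w$ corresponds to $k_-<k<k_+$, and $-1<k_-<k_+<r$. In the variable $k$, the density in (A.2) becomes

$$\frac{|p|\,(1-q)(k-k_-)}{(r-k)^3\sqrt{(1+k)\,W}}. \tag{A.4}$$

By (A.3), this equals the density in (7). ∎

### B. Two Lemmas

The ratio $(1+k_+)/(1-k_+)$ is the variance of the auxiliary process used in [8], and the properties of $k_+$ below are essentially known from that work.

**Lemma A.1.** *The derivative $k_+'$ has the sign of $p$. Both $k_\pm$ tend to $k_*$ as $t\to0$ and to $0$ as $t\to\infty$. If $r$ is $C^3$ on $(0,\infty)$, then*

$$k_-'=\frac{p\,\Delta}{(1-q)^2}. \tag{A.5}$$

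*Proof.* We have $2/(1-k_+)=(2(1-r)-p^2)/(1-r)^2$, whose derivative is $4pa/(1-r)^2$. This gives the first claim.

As $t\to0$, the spectral representation gives $(1-q)/t^2\to\lambda_4/2$, by dominated convergence if $\lambda_4<\infty$ and by Fatou's lemma otherwise. Since $p/t\to-1$, we get $k_-\to k_*$. By l'Hôpital's rule, $2/(1-k_+)$ has the same limit as $(1-q)/(1-r)$, namely $\lambda_4$. The limits at infinity and (A.5) follow directly from (3). ∎

**Lemma A.2.** *For $0<T\le\infty$, the function $D_T$ is continuous on $[0,\infty)$ and holomorphic on $\operatorname{Re}s>0$, and $D_T\to D$ as $T\to\infty$. With $\nu_T=\int_0^T(1-t/T)\mu_t\,dt$,*

$$D_T''(s)=\int y^2e^{sy}\,d\nu_T\in(0,\infty),\qquad s>0. \tag{A.6}$$

*Proof.* Since $y<1/2$, we have $|g_t(s)|\le e^{\operatorname{Re}s/2}g_t(0)$ for $\operatorname{Re}s\ge0$. This bound is integrable on bounded intervals of $t$, because the crossing variance is finite.

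The first integral in (A.2) shows that $g_t(s)=\mathcal G(r,p,q;s)$, where $\mathcal G$ is smooth for $(r,p,q)$ near $0$, is entire in $s$, and satisfies $\mathcal G(0;s)=1$. Thus $g_t(s)-1=O(|r|+|p|+|q|)$ for large $t$, locally uniformly in $s$.

Dominated convergence now gives continuity, holomorphy, the limit in $T$, and differentiation under the integral. Tonelli's theorem gives (A.6). The integral is positive because $\mu_t$ has a density whenever $p(t)\ne0$. ∎

## Appendix B. Proofs of the Shape Theorems

### A. Proof of Theorem II.2

By (2), $\pi e^{s/2}\,d\mathrm F_T^\uparrow/ds=D_T'-\frac12D_T=:H$. By (A.6),

$$H''(s)=\int y^2\big(y-\tfrac12\big)e^{sy}\,d\nu_T<0.$$

So $H$ is strictly concave. It has at most two zeros, and $\{H>0\}$ is an interval. This gives the three phases.

By dominated convergence, $e^{-s/2}D_T''(s)\to0$ as $s\to\infty$. Integrating twice gives $D_T=o(e^{s/2})$, so $\mathrm F_T^\uparrow\to1$. Hence $\mathrm F_T^\uparrow>1$ throughout the last decreasing phase. On $[0,u_2)$ the function falls and then rises, so its sublevel sets there are intervals. ∎

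### B. Proof of Theorem II.3(a)

By Lemma A.1, $k_+$ has the same critical points as $r$. It equals $r$ at those points and has limits $k_*$ and $0$ at the two ends. The condition in (a) is therefore equivalent to $k_+\le0$ on $(0,\infty)$.

If the condition fails, then $\nu$ charges $(0,1)$. By (A.6), $D''\to\infty$, and so $D\to\infty$.

If it holds, then $g_t(s)$ decreases to $\mu_t(\{0\})$ as $s\to\infty$. This limit is $0$ when $r(t)\ne0$. At almost every zero of $r$ we have $p=q=0$, and there $g_t\equiv1$. By monotone convergence,

$$D(s)\downarrow-\operatorname{Leb}\{t>0:r(t)\ne0\}\in[-\infty,0). \tag{B.1}$$

In both cases (2) gives the claim. ∎

### C. Proof of Theorem II.3(b)

We show that $g_t'(0)\ge0$. Let $\langle\cdot\rangle$ denote the average over $0<v<w$ with the weight appearing in (A.2), which is $(1-b/v)_+\sqrt{v/(w-v)}$. The factor $(1-b/v)_+$ is nondecreasing and $1/v$ is decreasing. By Chebyshev's integral inequality, $\langle1/v\rangle$ is at most its value for $b=0$, which is $2/w$. Therefore

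$$\frac{g_t'(0)}{g_t(0)}=\langle Y\rangle\ge\frac r{1+r}-\frac{p^2}{(1+r)^2w}=\frac{r(1-r^2)-p^2}{(1-r)(1+r)^2w}.$$

Put $\rho=e^{-\xi t^2/2}$. The Cauchy–Schwarz inequality, the bound $2\ln(1/\rho)\le1/\rho-\rho$, and Jensen's inequality give

$$p^2\le\int\xi\,d\Pi\int2\rho^2\ln(1/\rho)\,d\Pi\le\int(\rho-\rho^3)\,d\Pi\le r-r^3.$$

So $g_t'(0)\ge0$. Each $g_t$ is convex by (6), hence nondecreasing on $[0,\infty)$. Thus $D_T$ is nondecreasing and strictly convex, and so it increases strictly to $\infty$. ∎

### D. Proof of Theorem II.3(c)

The covariance $r^0(t)=(1-t^2/3)e^{-t^2/6}=-3\,(e^{-t^2/6})''$ is normalized and has $\lambda_4=5/3$. Its only critical point is $t=3$, where it is negative. By (B.1), its function $D^0$ decreases to $-\infty$. Choose $C>0$ and $s_1>0$ with

$$D^0(0)+C>0>D^0(s_1)+C.$$

We add a weak resonance that raises $D^0$ by approximately $C$. Let $\varphi(x)=e^{-x^2/L}$, with $L$ chosen so that $\int_0^\infty\varphi^2=4C$, and set

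$$r^\varepsilon(t)=r^0(t)+\varepsilon\,\omega^{-2}\cos(\omega t)\,\varphi(\varepsilon^2t).$$

This is a covariance. Fix $\omega\ge1$ and $s\in\{0,s_1\}$, and let $\varepsilon\to0$. The values $r_0=r^\varepsilon(0)$ and $q_0=-(r^\varepsilon)''(0)$ tend to $1$. After normalization,

$$D^\varepsilon(s)=\sqrt{q_0/r_0}\int_0^\infty\big[\mathcal G(\mathbf x+\mathbf z;s)-1\big]\,dt,$$

where $\mathbf x$ and $\mathbf z$ are the triples $(r/r_0,\;p/\sqrt{r_0q_0},\;q/q_0)$ formed from the first and second summands of $r^\varepsilon$.

On any bounded interval, the integral converges to the corresponding one for $r^0$. To justify this near $t=0$, note that (A.1) gives $g_t(s)\le\pi e^{s/2}w/\sqrt{1-r^2}$. Also

$$w\le\operatorname{Var}\Big[\dot X_0-\frac{X_t-X_0}{t}\Big]\le\frac{\lambda_4t^2}4,\qquad 1-r\ge\frac{t^2}2-\frac{\lambda_4t^4}{24},$$

and $\lambda_4$ stays bounded as $\varepsilon\to0$.

Beyond a large fixed lag, smoothness of $\mathcal G$ gives

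$$\mathcal G(\mathbf x+\mathbf z)-1=[\mathcal G(\mathbf x)-1]+[\mathcal G(\mathbf z)-1]+O(|\mathbf x||\mathbf z|).$$

The integral of the first term converges to the tail integral for $r^0$, and the error term integrates to $O(\varepsilon)$. Expand the second term at $\mathbf z=0$. Its linear part integrates to $O(\varepsilon)$ by oscillation, and its cubic remainder integrates to $O(\varepsilon)$. For the quadratic part, note that

$$\mathcal G(0,0,q;s)=\sqrt{1-q^2}+q\arccos(-q)=1+\tfrac\pi2q+\tfrac12q^2+O(|q|^3).$$

The term $\frac12q^2$ contributes $\frac14\int_0^\infty\varphi^2=C$ in the limit. The other quadratic terms contribute $O(1/\omega)$. Hence

$$\limsup_{\varepsilon\to0}\,|D^\varepsilon(s)-D^0(s)-C|=O(1/\omega).$$

Taking $\omega$ large and then $\varepsilon$ small gives $D^\varepsilon(0)>0>D^\varepsilon(s_1)$. The second summand of $r^\varepsilon$ dominates at large lags, so $r^\varepsilon$ has positive local maxima. By part (a), $D^\varepsilon(s)>0$ for large $s$. ∎

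## Appendix C. Proof of the Inversion Theorem

### A. Proof of Theorem II.4

By Lemma A.2, the two functions $D$ agree everywhere. By (8) and uniqueness of Laplace transforms, $\tilde\nu=\nu$ on $(c,1)$. Steps 1–4 apply to any covariance that satisfies (1) and is $C^3$ on $(0,\infty)$.

*Step 1: critical points of $r$ are visible in $\nu$.* Suppose $p(t_0)=0$ and $k_0=r(t_0)>c$. Then $k_\pm(t)=k_0+O(|t-t_0|^2)$, and the mass $g_t(0)$ of $\mu_t$ is bounded below near $t_0$. So $\nu([k_0-\epsilon,k_0+\epsilon])\ge\text{const}\cdot\sqrt\epsilon$ for small $\epsilon$. Thus $\nu$ has no bounded density near $k_0$.

*Step 2: the density when $r$ has no critical value in $(c,1)$.* In this case $\{t>0:r>c\}$ is a single interval starting at $0$, since any other component would contain a local maximum. On it $p<0$, and $k_+$ decreases strictly from $k_*$. Other lags contribute nothing to $\nu$ on $(c,1)$, because $k_+\le r$.

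For $c<k<k_*$, let $\tau(k)$ be the unique solution of $k_+(t)=k$. By (A.4), $\nu$ has a density on $(c,1)$, with $M=0$ for $k\ge k_*$ and

$$M(k)=\int_0^{\tau(k)}\big(k-k_-(t)\big)_+\,h(t,k)\,dt,\qquad h=\frac{(1-k)\,|p|\,(1-q)}{(r-k)^3\sqrt W}, \tag{C.1}$$

for $c<k<k_*$. Where $k_-(t)<k$, the integrand equals $-\partial_t\sqrt W$. Also $W(\tau(k),k)=0$. Since $k_-(\tau(k))<k$, we have $M>0$ on $(c,k_*)$.

*Step 3: inversion when $k_*>c$ and $k_-$ has no critical value in $(c,1)$.* By (3) and (A.5), every critical value of $r$ is a critical value of $k_-$, so Step 2 applies. As before, $\{k_->c\}$ is an interval starting at $0$, and $k_-'<0$ on it. Let $t(k)$ be the $C^1$ inverse of $k_-$ there. The integral (C.1) runs from $t(k)$ to $\tau(k)$, so

$$M(k)=\sqrt{W(t(k),k)},\qquad \Lambda(k)=\Omega(t(k),k). \tag{C.2}$$

By (A.3), $\partial_t\Omega=0$ at $t=t(k)$, and hence $\Lambda'=\partial_k\Omega$. With $z=1/(r-k)$,

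$$\Lambda=2z-p^2z^2,\qquad \Lambda'=2z^2-2p^2z^3. \tag{C.3}$$

It follows that $\Gamma=p^2z^2$ and $z=(\Lambda+\Gamma)/2$. This proves (10).

By (C.3), $\Lambda'$ is $C^1$, so $M$ is $C^2$ on $(c,k_*)$. If $k_*<1$, then $M^2\le2(1-r)/(r-k)\to0$ as $k\uparrow k_*$. Thus $M$ is locally bounded on $(c,1)$.

*Step 4: critical points of $k_-$ are visible in $\nu$.* In the setting of Step 2, suppose $k_-'(t_0)=0$ and $k_0=k_-(t_0)>c$. Then $k_0<k_+(t_0)<k_*$, so $t_0<\tau(k_0)$.

We have $k_-(0+)>k_0>k_-(\tau(k_0))$. So we can choose $0<\alpha<t_0<\beta<\tau(k_0)$ such that, for all $k$ near $k_0$, $k_->k$ on $(0,\alpha]$ and $k_-<k$ on $[\beta,\tau(k)]$. For these $k$,

$$M(k)=\sqrt{W(\beta,k)}+\int_\alpha^\beta\big(k-k_-(t)\big)_+\,h(t,k)\,dt.$$

The first term is smooth in $k$. In the second, $h$ is bounded below by a positive constant and has bounded $k$-derivatives. Near $k_0$, therefore, in the sense of distributions,

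$$M''=\int_\alpha^\beta h(t,\cdot)\,\delta_{k_-(t)}\,dt+\text{a bounded function}.$$

Since $k_-'(t_0)=0$,

$$\epsilon^{-1}\operatorname{Leb}\{t\in[\alpha,\beta]:|k_-(t)-k_0|<\epsilon\}\to\infty\qquad(\epsilon\to0).$$

So $M''$ is not a bounded function near $k_0$, and $M$ is not almost everywhere equal to a $C^2$ function there.

*Conclusion.* By Steps 2 and 3 for $r$, the common function $M$ is locally bounded on $(c,1)$, positive and $C^2$ on $(c,k_*)$, and zero above $k_*$. By Step 1, $\tilde r$ has no critical value in $(c,1)$. By Step 2, $\tilde k_*=k_*$. By Step 4, $\tilde k_-$ has no critical value in $(c,1)$. Step 3 now shows that both covariances are given by the same formulae (10). ∎

### B. Proof of Corollary II.5

If $k_-'<0$ everywhere, then $k_-$ decreases from $k_*$ to $0$. Theorem II.4 with $c=0$ then covers all lags.

A scale mixture is smooth on $(0,\infty)$ and has $p<0$. By (A.5), it remains to show that $\Delta>0$. Let $\xi_1,\xi_2$ be independent with law $\xi\,\Pi(d\xi)$, and put $x_i=\xi_it^2$. Then

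$$r'=-t\,\mathbb E\,e^{-x_1/2},\qquad r''=-\mathbb E\big[(1-x_1)e^{-x_1/2}\big],\qquad r'''=t^{-1}\,\mathbb E\big[x_1(3-x_1)e^{-x_1/2}\big].$$

Symmetrizing, with $S=(x_1+x_2)/2$, we obtain

$$\Delta=\mathbb E\Big[1-(1+S)e^{-S}+\tfrac12(x_1-x_2)^2e^{-S}\Big]>0.\qquad∎$$

## Appendix D. Proof of Theorem II.6

We deform two arcs of the curve $(r,p)$ so that their effects on $\nu$ cancel and their total duration is unchanged.

*Step 1: the contribution of an arc.* By (A.5), $p\Delta\ne0$ near $t_1$ and $t_2$. Choose disjoint compact intervals $I_j$ around $t_j$ that $k_-$ maps diffeomorphically onto a common interval $J$. Take them so short that $\max J<\min_{I_j}k_+$. Let $t_j(k)$ be the inverse maps, let $\sigma_j$ be the sign of $\Delta$ on $I_j$, and put

$$M_j(k)=\sqrt{W(t_j(k),k)}>0.$$

By (7), the contribution of $I_j$ to $M(k)$ is the variation of $\sqrt W$ over $\{t\in I_j:k_-<k<k_+\}$. This set is an interval, and on it $\sqrt W$ increases with $r$, by (A.3). There are three cases.

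- For $k$ below $J$, the contribution is zero.
- For $k\in J$, it is $\sigma_j\big(M_j(k)-\sqrt{W(e_j,k)}\big)$, where $e_j$ is the endpoint of $I_j$ at which $k_-$ is least.
- For $k$ above $J$, it depends only on the values of $(r,p)$ at the endpoints of $I_j$, because $W=0$ where $k_+=k$.

*Step 2: deforming the arcs.* Let $f$ be a small element of a finite-dimensional space $V\subset C_c^\infty(\operatorname{int}J)$, and put

$$\tilde M_1=M_1+\sigma_1f,\qquad \tilde M_2=M_2-\sigma_2f.$$

From $\tilde M_j$ define $\Lambda$ and $\Gamma$ by (9). Define $r$ and $|p|$ by (10), keeping the original sign of $p$. For $f=0$ this returns the original arc, by (C.3), and there $dr/dk=(1-q)^2/\Delta\ne0$. So for small $f$ we obtain a smooth nonvanishing function $p(r)$, unchanged near the ends of the arc. Solving $\dot r=p(r)$ gives the new arc as a function of time.

We check that the new arc produces $\tilde M_j$. By construction,

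$$p^2=2(r-k)-\Lambda(k)(r-k)^2. \tag{D.1}$$

The partial derivative of the right side in $k$ vanishes, because $z=1/(r-k)$ solves $2z^2-2\Lambda z+\Lambda'=0$. Differentiating (D.1) along the arc therefore gives

$$1-q=2-\Lambda\,(r-k)=\frac{p^2}{r-k}.$$

Hence $k_-=k$ on the new arc. By (D.1), $\Omega=\Lambda$ there, so $\sqrt W=\tilde M_j$.

*Step 3: preserving the duration.* Let $\mathcal T(f)$ be the sum of $\int|dr|/|p|$ over the two arcs. It is a smooth function of $f\in V$ near $0$. At fixed $r$, (D.1) gives

$$\delta(p^2)=-(r-k)^2\,\delta\Lambda,\qquad \delta\Lambda=\frac{2M_j\,\delta M_j}{1-k}.$$

On the original arcs,

$$r-k=\frac{p^2}{1-q},\qquad \Big|\frac{dr}{dk}\Big|=\frac{(1-q)^2}{|\Delta|},\qquad p^2M_j^2=(1-k)(1-q^2)-2p^2.$$

The derivative of $\mathcal T$ at $0$ is therefore

$$f\mapsto\sum_{j=1}^2\int_J\frac{|p|\,M_j}{(1-k)|\Delta|}\,\delta M_j\,dk=\int_J\frac{\Theta(t_1(k))-\Theta(t_2(k))}{1-k}\,f(k)\,dk.$$

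Since $\Theta(t_1)\ne\Theta(t_2)$, we can choose $V$ of dimension $n+1$ on which this functional is nonzero. By the implicit function theorem, $\{f\in V:\mathcal T(f)=\mathcal T(0)\}$ is an $n$-dimensional manifold near $0$.

*Step 4: the new covariances.* For $f$ on this manifold, concatenate five pieces: $r$ up to $I_1$, the first new arc, the time-shifted portion of $r$ between $I_1$ and $I_2$, the second new arc, and $r$ after $I_2$. Extend the result evenly, and call it $\tilde r$.

The difference $\tilde r-r$ is smooth, is supported in a fixed compact subset of $\mathbb R\setminus\{0\}$, and tends to $0$ with all its derivatives as $f\to0$. For small $f$, its spectral density is therefore smaller in modulus than $c_0(1+\omega^2)^{-n_0}$. So $\tilde r$ is a normalized covariance satisfying (1), with the same mean rates as $r$. Distinct $f$ give distinct $\tilde r$, since $\tilde M_1$ can be read off from the first arc.

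Finally, let $L=\max I_2$. By Steps 1 and 2, the two arcs change $M$ by $+f$ and $-f$. Hence $\int_0^L\tilde\mu_t\,dt=\int_0^L\mu_t\,dt$, and (6) gives $\int_0^L\tilde g_t(s)\,dt=\int_0^Lg_t(s)\,dt$ for every $s\ge0$. For $t>L$ we have $\tilde g_t=g_t$. By (2), the two Fano curves coincide. ∎
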